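\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Finite-Time Recovery from Selfish Behavior in Saturated 802.11 WLANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GAS algorithm of Banchs et al.\ deters a selfish 802.11 station in the long run and drives an honest WLAN asymptotically to its optimal configuration. We strengthen both guarantees in the same model, with $n$ saturated stations and exact throughput measurements. Our algorithm has the same inputs as GAS and one state variable per station. It is continuous and Lyapunov stable, and it reaches the optimum exactly, from every initial configuration, in a bounded number of stages. When it is tuned against one station that manipulates its contention window to raise its long-run throughput, this number is $n+1$, and no deterministic equilibrium protocol can guarantee fewer than $n$. Against the same deviations, the algorithm can be tuned to be subgame perfect for any discount factor above $1-1/n$, a threshold that cannot be lowered. We prove corresponding bounds for coalitions of up to $n-1$ stations, and we treat measurement errors and unequal data rates. By contrast, the error of GAS can decay as slowly as $1/t$, and GAS is not an equilibrium for any discount factor below one.
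\end{abstract}

\section{Introduction}\label{sec-intro}

A station in an 802.11 WLAN sets its own contention parameters, and aggressive settings take throughput away from its neighbors. Without a central authority, the neighbors can defend themselves by contending more aggressively in return. The danger is that retaliation is mistaken for misbehavior and never ends.

Banchs, Ortin, Garcia-Saavedra, Leith and Serrano~\cite{gas} showed that deterrence is compatible with stability. In their GAS algorithm, each station updates one number from the throughputs measured in the last stage. Their main results are that the optimal configuration is globally asymptotically stable \cite[Theorem~2]{gas}, and that GAS is a subgame perfect equilibrium when stations maximize long-run average throughput \cite[Theorems~3 and~4]{gas}.

Both guarantees concern the limit of infinite time. They do not say how long a disturbance lasts, and they do not cover a user who values present throughput above future throughput. We show that a sharper analysis of GAS would not repair this. For every choice of its gain, GAS has trajectories that converge only like $1/t$, and a station with any discount factor below one profits from deviating.

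The difficulty in doing better is that stations must forgive quickly, even when they disagree on how much punishment is due, without letting a selfish station steer them into forgiving too much. We resolve it with an inequality that bounds the largest transmission probability in the WLAN in terms of the throughputs alone. It lets honest stations agree on a punishment after one stage, and a selfish station can only push that punishment upward. We obtain the following results for saturated stations. Except in the last item, measurements are exact, as in the theorems of~\cite{gas}.
\begin{itemize}
\item We design a continuous, Lyapunov stable algorithm that reaches the optimum in a bounded number of stages from every initial configuration. Against contention window deviations by one station with long-run average payoffs, $n+1$ stages suffice.
\item We prove that it is an exact subgame perfect equilibrium for discount factors above an explicit threshold. It can be tuned so that no member of a coalition of up to $n-1$ stations gains. Deviations in the other 802.11e parameters are covered if $AIFS\ge DIFS$ and $TXOP$ is bounded.
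\item For contention window deviations and deterministic protocols, we prove that the discount threshold is optimal and that the recovery time is optimal to within one stage, for every coalition size.
\item We show that the square-root response of the algorithm is needed. Symmetric one-step rules that react more mildly and do not amplify symmetric errors, such as GAS, fail under discounting and converge at best polynomially.
\item We bound the effect of private measurement errors and extend the algorithm to unequal data rates.
\end{itemize}

Section~\ref{sec-selfishness} gives the model and reviews earlier work. The algorithm is described in Section~\ref{sec-algorithm} and analyzed in Section~\ref{sec-analysis}. Section~\ref{sec-performance} contains the lower bounds and extensions, and Section~\ref{sec-conclusions} concludes. The longer proofs are in the Appendix.

\section{Selfishness in 802.11}\label{sec-selfishness}

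\subsection{Throughput model}

We use the model of~\cite{gas}. There are $n\ge2$ saturated stations within range of each other. Station $i$ transmits in a slot with probability $\tau_i\in[0,1]$, which it sets through its contention window $CW_i=2/\tau_i-1$, treated as a real number. An empty slot lasts $T_e>0$, a busy slot lasts $T_t>T_e$, and a packet carries $l$ bits. The throughput of station $i$ is
\begin{equation}\label{eq-r}
r_i(\bt)=\frac{l}{T_s(\bt)}\,\tau_i\prod_{j\ne i}(1-\tau_j),
\end{equation}
where $T_s(\bt)=T_t-(T_t-T_e)\prod_j(1-\tau_j)$.

Let $\theta$ (called $\tau_{opt}$ in~\cite{gas}) be the common transmission probability that maximizes throughput, and let $r_{opt}$ be the resulting throughput per station. The \emph{target configuration} is $\theta\one$, where $\one=[1,\dots,1]$. We call $s_i=r_i/r_{opt}$ the \emph{share} of station $i$ and write
\[
s_{\max}=\max_j s_j,\qquad \sigma(\tau)=s_i(\tau\one).
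\]
On $[\theta,1]$ the function $\sigma$ decreases strictly from $1$ to $0$ (Lemma~\ref{lem-model}), and $\sigma^{-1}$ denotes the inverse of this branch. All norms are maximum norms. The letters $C$ and $c$ denote positive constants, not always the same, that may depend on $n$, the channel and the algorithm.

\subsection{Game theoretic model}\label{sec-model}

Time is divided into stages $t=0,1,\dots$, after each of which every station learns the vector $\bs(t)$. A station with discount factor $\delta\in(0,1)$ maximizes $\sum_t\delta^ts_i(t)$. We let $\delta=1$ stand for the criterion of~\cite{gas}, the long-run average (upper limit) of $s_i(t)$.

A \emph{threat model} specifies which sets of stations may be selfish together and what they may do. At least one station is honest, and any single station may at least choose its transmission probability freely. We assume that the threat model has an \emph{envelope}. This is a continuous nonincreasing function $\Lambda$ on $[\theta,1]$, with $\Lambda(1)=0$, such that every selfish station has share at most $\Lambda(\tau)$ whenever all honest stations transmit with probability at least $\tau$. Put
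\begin{equation}\label{eq-G}
G=\max_{\theta\le\tau\le1}\big(\Lambda(\tau)-\sigma(\tau)\big).
\end{equation}
A station that plays $\tau_j=1$ against the target has share $n$ (Lemma~\ref{lem-model}), so $G\ge n-1\ge1$. Two threat models are of most interest.

\emph{$CW$ deviations.} Up to $m\le n-1$ stations choose arbitrary transmission probabilities. By Lemma~\ref{lem-model}, we may take
\begin{equation}\label{eq-N}
\Lambda(\tau)=N_m\Big(\frac{1-\tau}{1-\theta}\Big)^{n-m},\quad N_m=\frac{n}{(1-\theta)^{m-1}},
\end{equation}
and then $G=N_m-1$. Here $N_1=n$ and $N_m<en$.

\emph{Deviations in all 802.11e parameters.} Up to $n-1$ stations choose any backoff parameters, any $AIFS\ge DIFS$, and any $TXOP$ of at most $k$ packets. A successful access must begin in a slot in which the honest stations are silent, and a slot lasts at least $T_e$. If $R$ is the largest throughput that the channel can carry, we may take $\Lambda(\tau)=\min\{R,\,kl(1-\tau)/T_e\}/r_{opt}$. Then $G\le R/r_{opt}=O(n)$ for fixed channel parameters.

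A strategy profile is \emph{resilient} if, after every history, no joint deviation allowed by the threat model raises the payoff of even one deviating station. This is the notion of~\cite{adgh}, imposed in every subgame. It implies subgame perfection.

\subsection{Related work}

Distributed punishment for 802.11 was proposed in~\cite{cagalj}, which relies on jamming, and in~\cite{konorski}, which addresses two particular contention windows. The closest work to ours is~\cite{gas}, from which we take the model, the target, and the idea of bounding a selfish station's gain by summing the honest stations' updates. Its predecessor~\cite{doc} treats opportunistic scheduling. It proves local stability and considers the aggregate gain of several selfish stations. Review strategies for noisy observations are studied in \cite{radner,phan,capitaine}, and our averaging over long stages in Section~\ref{sec-noise} follows that tradition.

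Several ideas come from the theory of repeated games. Symmetric temporary punishments appear in~\cite{abreu}, and the use of a continuation payoff as the state is developed in~\cite{aps}. Friedman and Samuelson~\cite{fs} construct continuous subgame perfect strategies in which small deviations draw small punishments. Barlo, Carmona and Sabourian~\cite{bcs} encode the state of a punishment in the most recent actions. The limits and dynamics of two-player reaction functions are studied in \cite{stanford,kf}, and Theorem~\ref{th-smooth} is in the spirit of~\cite{stanford}. Dolev et al.~\cite{dolev} build self-stabilizing automata that deter joint deviations.

Deterrence with a finite punishment is easy to obtain by itself: upon any deviation, all stations start a counter and transmit with probability one until it expires. Such a trigger needs additional state, and an arbitrarily small disturbance makes it shut down the WLAN. Our contribution is to reach the limits on recovery time and discounting with a continuous, globally stable rule whose only state is the transmission probability.

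\section{FIRST Algorithm}\label{sec-algorithm}

We call our algorithm FIRST (\emph{FInite-time Resilient STable}).

\subsection{Algorithm objectives and scope}

As in~\cite{gas}, honest stations use $AIFS=DIFS$, send one packet per access and do not double their window. Station $i$ computes $\tau_i(t+1)$ from $\tau_i(t)$ and $\bs(t)$ only, so an honest WLAN is a dynamical system
\begin{equation}\label{eq-f}
\bt(t+1)=f(\bt(t)).
\end{equation}
We seek a continuous $f$ that is stable, reaches $\theta\one$ in $K$ stages, and is resilient for all discount factors from $\delta$ upward. We achieve this for every $\delta\in(0,1]$ and integer $K$ such that
\begin{equation}\label{eq-K}
1+\delta+\dots+\delta^{K-1}>1+G .
\end{equation}
From now on, FIRST refers to a fixed envelope and a fixed pair $(\delta,K)$ satisfying (\ref{eq-K}).

\subsection{Estimation of the largest transmission probability}

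For $\bs\in[0,\infty)^n$ define
\begin{equation}\label{eq-p}
p(\bs)=s_{\max}\prod_{j=1}^n\frac{s_j}{s_{\max}},\qquad p(\mathbf 0)=0 .
\end{equation}
The design rests on the following property.

\begin{theorem}\label{th-p}
The function $p$ is Lipschitz on $[0,\infty)^n$. For every $\bt\in[0,1]^n$,
\[
p(\bs(\bt))\le\sigma\big(\max_j\tau_j\big),
\]
with equality when all the $\tau_j$ are equal.
\end{theorem}
\emph{Proof:} Appendix A.

Thus all stations can compute the same number $\sigma^{-1}(p(\bs))$, which is at least the transmission probability of each of them. It is exact when they already agree on a probability in $[\theta,1]$.

\subsection{Algorithm description}

We read a transmission probability above $\theta$ as a \emph{debt} $b$, the discounted amount of share that each station has yet to give up. Debts lie in $[0,B]$, where $B=G/\delta\ge1$. Choose $\kappa\in(0,1)$ such that
\begin{align}
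B&\le(1-\kappa)(1+\delta+\dots+\delta^{K-2}),\label{eq-k1}\\
\Lambda(\sigma^{-1}(\kappa))&\le1-(1-\delta)B.\label{eq-k2}
\end{align}
Every sufficiently small $\kappa$ will do. Indeed, (\ref{eq-K}) says that $B<1+\dots+\delta^{K-2}$, which also gives $(1-\delta)B<1$, and the left side of (\ref{eq-k2}) tends to $0$ with $\kappa$.

Debts and shares are converted into each other by the mutually inverse decreasing functions
\begin{align}
\Gamma(b)&=\max\{1-b,\ \kappa(1-b/(2B))\},\label{eq-Gamma}\\
W(g)&=\max\{1-g,\ 2B(1-g/\kappa)\}.\label{eq-W}
\end{align}
A station with debt $b$ transmits with probability
\[
\phi(b)=\sigma^{-1}(\Gamma(b)),
\]
so a WLAN with common debt $b$ gives every station the share $\Gamma(b)$. The first branch of (\ref{eq-Gamma}) pays off a small debt in one stage. The second pays off a large debt at nearly the full rate, while leaving a little throughput from which its size can be read.

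At the end of stage $t$, station $i$ computes
\begin{align}
g_i&=\min\big\{\sigma(\max\{\tau_i(t),\theta\}),\ p(\bs(t))\big\},\label{eq-u1}\\
b_i(t+1)&=\min\Big\{B,\ \frac{W(g_i)+s_{\max}(t)-1}{\delta}\Big\},\label{eq-u2}\\
\tau_i(t+1)&=\phi(b_i(t+1)).\label{eq-u3}
\end{align}
In words, it takes the larger of its own debt and the debt shown by the throughputs, adds the largest share minus one, and charges interest. The new debt is nonnegative, since $W(g_i)\ge1-g_i$ and $g_i\le p(\bs)\le s_{\max}$.

As a strategy in the game, FIRST starts from $\tau_i(0)=\theta$. A station that has deviated continues to use the prescribed value of $\tau_i(t)$ in (\ref{eq-u1}).

For example, consider $CW$ deviations by one station, with $\delta=1$. Here $\Lambda\le n\sigma$ by Lemma~\ref{lem-model}, so (\ref{eq-k1}) and (\ref{eq-k2}) hold with
\[
K=n+1,\qquad B=n-1,\qquad\kappa=1/n .
\]

\section{Algorithm Analysis}\label{sec-analysis}

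We first consider a WLAN of honest stations, and then allow some of them to be selfish.

\subsection{Stability Analysis}

The next theorem replaces the asymptotic convergence of \cite[Theorem~2]{gas} by exact convergence in a time that does not depend on the initial state.

\begin{theorem}[Global finite-time stability]\label{th-stab}
Let all stations run FIRST. The map $f$ in (\ref{eq-f}) is H\"older continuous with exponent $1/2$, and for every $\bt(0)\in[0,1]^n$:
\begin{enumerate}
\item[(i)] from stage $1$ on, all stations use the same transmission probability, which is nonincreasing in time;
\item[(ii)] $\bt(t)=\theta\one$ for all $t\ge K$;
\item[(iii)] $\|\bt(t)-\theta\one\|\le C\|\bt(0)-\theta\one\|^{1/2}$ for all $t\ge0$.
\end{enumerate}
In particular, $\theta\one$ is globally asymptotically stable.
\end{theorem}
\emph{Proof:} Appendix B.

\subsection{Game Theoretic Analysis}

Selfish stations may now coordinate and vary their behavior over time in any way that the threat model allows.

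\begin{theorem}\label{th-gain}
Let the honest stations run FIRST from arbitrary initial states. For every selfish station $j$ and all $1\le t_0\le t_1$,
\begin{equation}\label{eq-window}
\sum_{t=t_0}^{t_1}\big(s_j(t)-1\big)\le G .
\end{equation}
Hence the long-run throughput of $j$ is at most $r_{opt}$.
\end{theorem}
\emph{Proof:} Appendix C.

For $CW$ deviations, $G=N_m-1$ is the gain available in a single stage against the target, before anybody can react. No longer campaign yields more.

\begin{theorem}\label{th-spe}
All-FIRST is resilient, and hence a subgame perfect equilibrium, whenever every station has a discount factor in $[\delta,1]$. The factors may differ between stations.
\end{theorem}
\emph{Proof:} Appendix C.

\begin{corollary}\label{cor-cw}
Consider $CW$ deviations by up to $m\le n-1$ stations, and let $1-1/N_m<\delta\le1$. Then Theorems~\ref{th-stab}--\ref{th-spe} hold with the least $K$ such that $\sum_{t=0}^{K-1}\delta^t>N_m$. For $m=1$ the condition is $\delta>1-1/n$, and for $m=\delta=1$ we have $K=n+1$.
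\end{corollary}
\begin{proof}
The condition on $\delta$ says that $\sum_{t\ge0}\delta^t>N_m=1+G$, so this $K$ exists and satisfies (\ref{eq-K}).
\end{proof}

\section{Performance Evaluation}\label{sec-performance}

Our evaluation is analytical. We compare FIRST with the best possible protocol and with GAS, and then relax two assumptions of the model.

\subsection{Speed of recovery}

Consider any profile of deterministic strategies, possibly with unlimited memory and exact knowledge of all past configurations. We say that it \emph{recovers in $K$ stages} if, whatever was played up to and including stage $t$, following it from stage $t+1$ yields $\theta\one$ in all stages from $t+K$ on. FIRST has this property, since its debts agree after every history and then vanish within $K-1$ updates (Lemma~\ref{lem-psi}). We call a map $f$ \emph{symmetric} if it commutes with permutations of the stations.

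\begin{theorem}[Lower bounds]\label{th-lower}
Consider $CW$ deviations by up to $m\le n-1$ stations with discount factor $\delta\in(0,1]$.
\begin{enumerate}
\item[(i)] A deterministic resilient profile that recovers in $K$ stages satisfies $\sum_{t=0}^{K-1}\delta^t\ge N_m$.
\item[(ii)] If $\delta\le1-1/N_m$, no deterministic resilient profile both stays at $\theta\one$ when followed from the start and converges to $\theta\one$ after every history.
\item[(iii)] Let $n\ge3$, and let each station compute $\tau_i(t+1)\in(0,1]$ from $\tau_i(t)$ and $\bs(t)$ only. If the resulting $f$ is symmetric and $f^t\equiv\theta\one$ on $[0,1]^n$ for all $t\ge n$, then a single station can obtain a long-run throughput above $r_{opt}$.
\end{enumerate}
\end{theorem}
\emph{Proof:} Appendix D.

By (ii), the range of $\delta$ in Corollary~\ref{cor-cw} cannot be enlarged. By (i), its recovery time is the least possible unless $N_m$ equals a partial sum of $\sum_t\delta^t$, in which case it exceeds the minimum by at most one stage. The case $m=\delta=1$ is such a tie. There, for $n\ge3$, part (iii) shows that $n+1$ is exactly optimal among rules of the same form as FIRST.

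\subsection{Comparison against other approaches}

FIRST answers a small deviation $d$ with a change of order $\sqrt d$. The reason is that a deviation brings a first-order gain, whereas a common shift away from the optimum causes only a second-order loss. The following theorem shows what happens to milder rules. In it, honest station $i$ plays $f_i(\bt)$ after a stage in which the configuration $\bt$ was used.

\begin{theorem}\label{th-smooth}
Let $f$ be symmetric, and write $f^t(h_0\one)=h_t\one$. Suppose that, for some $L\ge1$ and $\alpha\in(1/2,1]$,
\begin{align}
\|f(\bt)-\theta\one\|&\le L\|\bt-\theta\one\|^\alpha,\label{eq-h1}\\
|h_t-\theta|&\le L|h_0-\theta|\quad(t\ge0)\label{eq-h2}
\end{align}
for all $\bt$ near $\theta\one$ and all $h_0$ near $\theta$. Then following $f$ from $\theta\one$ is not a Nash equilibrium for any discount factor below one.

It is not a Nash equilibrium for the long-run average either if, for some $q>\alpha/(2\alpha-1)$, we have $|h_t-\theta|\le Lt^{-q}$ for all $t\ge1$ and all $h_0$ near $\theta$.
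\end{theorem}
\emph{Proof:} Appendix D.

The stability analysis of~\cite{gas} uses $\|\bt-\theta\one\|$ as a Lyapunov function, which forces (\ref{eq-h1}) and (\ref{eq-h2}) with $\alpha=L=1$. No symmetric equilibrium rule with that Lyapunov function can therefore converge at a uniform rate $t^{-q}$ with $q>1$. For GAS itself we can be more precise.

\begin{corollary}\label{cor-gas}
For every gain $\gamma>0$, All-GAS started at $\theta\one$ is not a Nash equilibrium for any discount factor below one. Moreover, if $h_0\ne\theta$ is close enough to $\theta$, then
\[
\lim_{t\to\infty}t\,|h_t-\theta|=\frac{2}{\gamma\,r_{opt}\,|\sigma''(\theta)|}.
\]
\end{corollary}
\emph{Proof:} Appendix D.

\subsection{Robustness to perturbations}\label{sec-noise}

Suppose that each honest station runs (\ref{eq-u1})--(\ref{eq-u3}) on its own nonnegative estimate of $\bs(t)$, with an error of norm at most $\epsilon_t$. The errors may differ between stations and may be chosen adversarially. The algorithm does not know $\epsilon_t$.

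\begin{theorem}\label{th-noise}
For arbitrary initial states, the following hold.
\begin{enumerate}
\item[(i)] Inequality (\ref{eq-window}) holds with $G+\sum_{t=t_0}^{t_1}\epsilon_t$ in place of $G$.
\item[(ii)] If all stations are honest, $t\ge K$ and $\epsilon_{t-K},\dots,\epsilon_{t-1}\le\epsilon\le1$, then
\[
\|\bs(t)-\one\|\le C\epsilon^{1/2},\quad\|\bt(t)-\theta\one\|\le C\epsilon^{1/4}.
\]
\item[(iii)] Let stage $t\ge1$ last $t$ beacon intervals, over which each station averages its measurements. Suppose that the errors per interval, for each observer and each observed station, form a uniformly bounded martingale difference sequence. If all stations are honest, then $\bt(t)\to\theta\one$ almost surely. Otherwise, every selfish station has long-run throughput at most $r_{opt}$ almost surely.
\end{enumerate}
\end{theorem}
\emph{Proof:} Appendix E.

\subsection{Stations with different data rates}

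Let a packet of station $i$ carry $l_i>0$ bits, and let a slot in which exactly the set $S$ transmits last $T_S>0$. Fix a target $\bt^*\in(0,1)^n$. Let $A_i$ be the fraction of time spent, at the target, in slots in which $i$ transmits. We assume $\sum_iA_i=1$, which is the airtime condition used in~\cite{gas} to determine $\theta$.

Define the shares by $s_i=r_i/r_i(\bt^*)$. Station $i$ runs FIRST with $\tau_i$ replaced by
\[
u_i=\frac{\tau_i}{\tau_i+x_i^*(1-\tau_i)},\qquad x_i^*=\frac{\tau_i^*}{1-\tau_i^*}.
\]
In these coordinates $\theta=1/2$, and $\sigma(u)$ is the common share when all the $u_i$ equal $u$.

\begin{theorem}\label{th-multi}
In this model, consider $CW$ deviations by one station with $\delta=1$, and put $N=1/\min_iA_i$. There is an envelope for which Theorems~\ref{th-p}--\ref{th-spe} and~\ref{th-noise} hold in the coordinates $u_i$ with $K=\lceil N\rceil+1$. No deterministic resilient profile recovers to $\bt^*$ in fewer than $\lceil N\rceil$ stages.
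\end{theorem}
\emph{Proof:} Appendix E.

For a target with equal airtimes, recovery again takes at most $n+1$ stages, whatever the data rates.

\section{Conclusions}\label{sec-conclusions}

In the saturation model with exact measurements, one state variable per station is enough to combine Lyapunov stability, exact recovery in bounded time, and protection against coalitions of stations that discount the future. For $CW$ deviations and deterministic protocols, the number $N_m$ determines the smallest admissible discount factors exactly and the shortest recovery time to within one stage.

We have not simulated or implemented FIRST. Its square-root response makes it more sensitive to small measurement errors than GAS, and the constants in Theorem~\ref{th-noise} depend on $n$. We therefore make no claim that it outperforms GAS when stages are short and measurements are noisy.

\begin{thebibliography}{99}

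\bibitem{gas} A.~Banchs, J.~Ortin, A.~Garcia-Saavedra, D.~J.~Leith and P.~Serrano, ``Thwarting selfish behavior in 802.11 WLANs,'' arXiv:1311.6280, 2013. Journal version: \emph{IEEE/ACM Trans. Netw.}, vol.~24, no.~1, pp.~492--505, 2016. Our statements about this work refer to the arXiv version.

\bibitem{adgh} I.~Abraham, D.~Dolev, R.~Gonen and J.~Halpern, ``Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation,'' in \emph{Proc. ACM PODC}, 2006.

\bibitem{cagalj} M.~\v{C}agalj, S.~Ganeriwal, I.~Aad and J.-P.~Hubaux, ``On selfish behavior in CSMA/CA networks,'' in \emph{Proc. IEEE INFOCOM}, 2005.

\bibitem{konorski} J.~Konorski, ``A game-theoretic study of CSMA/CA under a backoff attack,'' \emph{IEEE/ACM Trans. Netw.}, vol.~14, 2006.

\bibitem{doc} A.~Banchs, A.~Garcia-Saavedra, P.~Serrano and J.~Widmer, ``A game theoretic approach to distributed opportunistic scheduling,'' arXiv:1107.4452, 2011.

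\bibitem{radner} R.~Radner, ``Repeated principal-agent games with discounting,'' \emph{Econometrica}, vol.~53, 1985.

\bibitem{phan} K.~T.~Phan, J.~Park and M.~van der Schaar, ``Near-optimal deviation-proof medium access control designs in wireless networks,'' arXiv:1006.3782, 2010.

\bibitem{capitaine} A.~Capitaine, A.~Scheid, E.~Boursier, A.~Durmus and M.~I.~Jordan, ``Test-then-punish: A statistical approach to repeated games,'' arXiv:2603.05619, 2026.

\bibitem{abreu} D.~Abreu, ``Extremal equilibria of oligopolistic supergames,'' \emph{J. Econ. Theory}, vol.~39, 1986.

\bibitem{aps} D.~Abreu, D.~Pearce and E.~Stacchetti, ``Toward a theory of discounted repeated games with imperfect monitoring,'' \emph{Econometrica}, vol.~58, 1990.

\bibitem{fs} J.~W.~Friedman and L.~Samuelson, ``Subgame perfect equilibrium with continuous reaction functions,'' \emph{Games Econ. Behav.}, vol.~2, 1990.

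\bibitem{bcs} M.~Barlo, G.~Carmona and H.~Sabourian, ``Repeated games with one-memory,'' \emph{J. Econ. Theory}, vol.~144, 2009.

\bibitem{stanford} W.~G.~Stanford, ``Subgame perfect reaction function equilibria in discounted duopoly supergames are trivial,'' \emph{J. Econ. Theory}, vol.~39, 1986.

\bibitem{kf} T.~Kamihigashi and T.~Furusawa, ``Global dynamics in repeated games with additively separable payoffs,'' \emph{Rev. Econ. Dyn.}, vol.~13, 2010.

\bibitem{dolev} S.~Dolev, E.~M.~Schiller, P.~G.~Spirakis and P.~Tsigas, ``Strategies for repeated games with subsystem takeovers implementable by deterministic and self-stabilising automata,'' \emph{Int. J. Auton. Adapt. Commun. Syst.}, vol.~4, no.~1, pp.~4--38, 2011.

\end{thebibliography}

\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{th-p}}

We first record the facts about the model that were quoted in the text. The derivative in part (i) is also computed in~\cite{gas}.

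\begin{lemma}\label{lem-model}
(i) We have $0<\theta<1/n$ and $r_{opt}=l(1-\theta)^{n-1}/(nT_t)$. Moreover, $\sigma\le\sigma(\theta)=1$, $\sigma(1)=0$, $\sigma''(\theta)<0$, and $\sigma'<0$ on $(\theta,1)$.

(ii) For $\tau\in[\theta,1]$ and $w=(1-\tau)/(1-\theta)$, we have $\sigma(\tau)\ge w^{n-1}$.

(iii) The function (\ref{eq-N}) is an envelope for $CW$ deviations by up to $m$ stations, with $G=N_m-1$ and $N_m<en$. If station $j$ plays $1$, another $m-1$ stations play $0$ and the rest play $\theta$, then $s_j=N_m$.
\end{lemma}

\begin{proof}
(i) Put $E(\tau)=T_s(\tau\one)-n\tau T_t$. Differentiating (\ref{eq-r}) along the diagonal gives
\[
\sigma'(\tau)=\frac{l(1-\tau)^{n-2}E(\tau)}{r_{opt}\,T_s(\tau\one)^2}.
\]
We have $E(0)>0>E(1/n)$ and $E'\le-nT_e<0$. So $\theta$ is the unique zero of $E$, it lies in $(0,1/n)$, and the derivatives of $\sigma$ have the stated signs. Substituting $T_s(\theta\one)=n\theta T_t$ into (\ref{eq-r}) gives $r_{opt}$.

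(ii) For $\tau\ge\theta$ we have $T_s(\tau\one)\le n\tau T_t$. Hence $r_i(\tau\one)\ge l(1-\tau)^{n-1}/(nT_t)=r_{opt}w^{n-1}$.

(iii) Since $T_s(\bt)\ge\tau_jT_t$, part (i) gives
\[
s_j\le n(1-\theta)^{1-n}\prod_{k\ne j}(1-\tau_k),
\]
with equality when $\tau_j=1$. This proves the last claim. It also shows that (\ref{eq-N}) is an envelope, because at least $n-m$ of the factors belong to honest stations. By (ii),
\[
1-\sigma(\tau)\le(n-1)(1-w)\le N_m(1-w^{n-m}).
\]
Thus $\Lambda-\sigma\le N_m-1$, with equality at $\theta$. Finally, $N_m\le n(1-1/n)^{1-n}<en$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-p}]
The function $p$ is continuous away from $\mathbf 0$, and also at $\mathbf 0$ because $0\le p\le s_{\max}$. On the convex cone where $s_k$ is the largest coordinate, $p=s_k^{2-n}\prod_{j\ne k}s_j$. There its partial derivatives lie in $[0,1]$ for $j\ne k$ and in $[2-n,0]$ for $j=k$. These $n$ cones cover $[0,\infty)^n$, so $p$ is Lipschitz.

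Equality on the diagonal is immediate from (\ref{eq-p}). By continuity, it suffices to prove the inequality for $\bt\in(0,1)^n$. Put $x_j=\tau_j/(1-\tau_j)$. Then (\ref{eq-r}) becomes
\begin{equation}\label{eq-X}
r_i=\frac{l\,x_i}{X(\bx)},\qquad X(\bx)=\sum_{S\subseteq\{1,\dots,n\}}T_S\prod_{j\in S}x_j,
\end{equation}
where $T_\emptyset=T_e$ and $T_S=T_t$ for $S\ne\emptyset$.

Let $y=\max_jx_j$ and $\rho_j=x_j/y=s_j/s_{\max}\le1$. For every $S$,
\[
\prod_{j\in S}x_j=y^{|S|}\prod_{j\in S}\rho_j\ge y^{|S|}\prod_{j=1}^n\rho_j .
\]
The coefficients of $X$ are positive, so $X(\bx)\ge X(y\one)\prod_j\rho_j$. Therefore
\[
p(\bs)=\frac{l\,y\prod_j\rho_j}{r_{opt}X(\bx)}\le\frac{l\,y}{r_{opt}X(y\one)}=\sigma\big(\max_j\tau_j\big).\qedhere
\]
\end{proof}

\subsection*{B. Proof of Theorem~\ref{th-stab}}

Write $U(\tau_i,\bs)$ for the debt computed by (\ref{eq-u1}) and (\ref{eq-u2}), and put $H(\bs)=U(\theta,\bs)$. For $b\in[0,B]$ define
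\[
\Psi(b)=\frac{b-1+\Gamma(b)}{\delta}.
\]

\begin{lemma}\label{lem-reg}
The function $U$ is Lipschitz in $\bs\in[0,\infty)^n$, uniformly in $\tau_i$. For all $\bt\in[0,1]^n$ and all $i$,
\begin{equation}\label{eq-agree}
U(\tau_i,\bs(\bt))=H(\bs(\bt)).
\end{equation}
The function $\phi$ is increasing and $1/2$-H\"older on $[0,B]$, and $\phi(0)=\theta$.
\end{lemma}

\begin{proof}
The first claim holds because $p$, $W$, $\min$ and $\max$ are Lipschitz.

For (\ref{eq-agree}), note that $\sigma(\max_j\tau_j)\le\sigma(\max\{\tau_i,\theta\})\le1$. If $\tau_i\ge\theta$ this follows from the monotonicity of $\sigma$, and otherwise the middle term is $1$. By Theorem~\ref{th-p}, the minimum in (\ref{eq-u1}) equals $p(\bs(\bt))$ on both sides of (\ref{eq-agree}).

On $[0,B]$, the function $\Gamma$ is decreasing and $1$-Lipschitz, with values in $[\kappa/2,1]$ and $\Gamma(0)=1$. By Lemma~\ref{lem-model}(i) and compactness, $-\sigma'(\tau)\ge2c(\tau-\theta)$ on $[\theta,\sigma^{-1}(\kappa/2)]$. For $\tau\le\tau'$ in this interval, integration gives $\sigma(\tau)-\sigma(\tau')\ge c(\tau'-\tau)^2$. Hence $\sigma^{-1}$ is $1/2$-H\"older on $[\kappa/2,1]$, and the claims about $\phi$ follow.
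\end{proof}

\begin{lemma}\label{lem-psi}
The function $\Psi$ is nondecreasing and $(1/\delta)$-Lipschitz, with $0\le\Psi(b)\le b$ and $\Psi^{K-1}\equiv0$ on $[0,B]$. If all stations have debt $b$ and follow FIRST, their next debt is $H(\Gamma(b)\one)=\Psi(b)$.
\end{lemma}

\begin{proof}
By (\ref{eq-Gamma}),
\[
\delta\Psi(b)=\max\Big\{0,\ \Big(1-\frac{\kappa}{2B}\Big)b-(1-\kappa)\Big\}.
\]
This gives nonnegativity, monotonicity, the Lipschitz bound, and
\begin{equation}\label{eq-psi}
\delta\Psi(b)\le\max\{0,\ b-(1-\kappa)\}.
\end{equation}
By (\ref{eq-k1}) we have $(1-\delta)b\le1-\kappa$, so (\ref{eq-psi}) yields $\Psi(b)\le b$.

Let $B_k=(1-\kappa)\sum_{t=0}^{k-1}\delta^t$, with $B_0=0$. For $k\ge1$, (\ref{eq-psi}) shows that $b\le B_k$ implies $\Psi(b)\le B_{k-1}$. Since $B\le B_{K-1}$ by (\ref{eq-k1}), we get $\Psi^{K-1}\equiv0$.

At the configuration $\phi(b)\one$ we have $\bs=\Gamma(b)\one$, so $g_i=p(\bs)=s_{\max}=\Gamma(b)$. Then (\ref{eq-u2}) gives $\min\{B,\Psi(b)\}=\Psi(b)$.
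\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-stab}]
By (\ref{eq-agree}), $f(\bt)=\phi(H(\bs(\bt)))\one$. The map $\bs(\cdot)$ is smooth on $[0,1]^n$ because $T_s\ge T_e$. So $f$ is $1/2$-H\"older by Lemma~\ref{lem-reg}.

Put $b=H(\bs(\bt(0)))\in[0,B]$. Lemma~\ref{lem-psi} gives
\[
\bt(t)=\phi\big(\Psi^{t-1}(b)\big)\one\qquad(t\ge1),
\]
which proves (i) and (ii). It also gives $\|\bt(t)-\theta\one\|\le\|\bt(1)-\theta\one\|$ for $t\ge1$. Since $f(\theta\one)=\theta\one$, part (iii) for $t\ge1$ follows from the H\"older continuity of $f$. For $t=0$ it holds because $\|\bt(0)-\theta\one\|\le1$.
\end{proof}

\subsection*{C. Proofs of Theorems~\ref{th-gain} and~\ref{th-spe}}

The next lemma shows that a gain is always added to the debt, and that the cap $B$ never erases it. It does not assume that $\bs$ comes from (\ref{eq-r}).

\begin{lemma}\label{lem-key}
For all $b\in[0,B]$ and $\bs\in[0,\infty)^n$,
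\begin{gather}
b-1+\Lambda(\phi(b))\le G,\label{eq-cap}\\
\delta U(\phi(b),\bs)\ge\min\big\{G,\ b-1+\max\{\Gamma(b),s_{\max}\}\big\}.\label{eq-charge}
\end{gather}
\end{lemma}

\begin{proof}
If $\Gamma(b)=1-b$, the left side of (\ref{eq-cap}) equals $\Lambda(\phi(b))-\sigma(\phi(b))$, which is at most $G$ by (\ref{eq-G}). Otherwise $\Gamma(b)\le\kappa$, so $\phi(b)\ge\sigma^{-1}(\kappa)$. By (\ref{eq-k2}), the left side is then at most $B-(1-\delta)B=G$.

For (\ref{eq-charge}), let $g=\min\{\Gamma(b),p(\bs)\}$, so that
\[
\delta U(\phi(b),\bs)=\min\{G,\ W(g)+s_{\max}-1\}.
\]
Both slopes of $W$ are at most $-1$, and $W(\Gamma(b))=b$. Hence $W(g)\ge b+\Gamma(b)-g$. Since $g\le\min\{\Gamma(b),s_{\max}\}$, we obtain
\[
W(g)+s_{\max}\ge b+\max\{\Gamma(b),s_{\max}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-gain}]
We allow the measurement errors $\epsilon_t$ of Section~\ref{sec-noise}, so that the argument also proves Theorem~\ref{th-noise}(i).

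For $t\ge1$, let $b(t)\in[0,B]$ be the smallest debt of an honest station. Every honest station transmits with probability at least $\phi(b(t))$, so (\ref{eq-cap}) gives $b(t)-1+s_j(t)\le G$. Every honest station measures a largest share of at least $s_j(t)-\epsilon_t$. Applying (\ref{eq-charge}) to each of them and taking the minimum,
\begin{equation}\label{eq-step}
b(t+1)\ge\delta b(t+1)\ge b(t)+s_j(t)-1-\epsilon_t .
\end{equation}
Summing the second inequality,
\begin{align*}
\sum_{t=t_0}^{t_1}\big(s_j(t)-1-\epsilon_t\big)&\le\sum_{t=t_0}^{t_1}\big(\delta b(t+1)-b(t)\big)\\
&\le\delta b(t_1+1)\le G.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-spe}]
All stations start with debt $0$ and apply the same update to the same data. After every history they therefore hold a common debt in $[0,B]$. Fix a history, count time from its end, and let $b(t)$ be the common debt. Let $j$ be a member of the deviating set, with discount factor $\beta\in[\delta,1]$.

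If $\beta=1$, All-FIRST gives $j$ the long-run share $1$ by Lemma~\ref{lem-psi}, and no deviation gives more by Theorem~\ref{th-gain}.

Let $\beta<1$. Put $\ell(b)=1-\Gamma(b)$ and
\[
V_\beta(b)=\sum_{k\ge0}\beta^k\,\ell(\Psi^k(b)).
\]
The terms with $k\ge K-1$ vanish. By Lemma~\ref{lem-psi}, All-FIRST gives $j$ the payoff $1/(1-\beta)-V_\beta(b(0))$.

Iterating $b=\ell(b)+\delta\Psi(b)$ shows that $V_\delta(b)=b$. Each function $\ell\circ\Psi^k$ is nondecreasing and $\beta\ge\delta$, so for $b'\ge b$,
\begin{equation}\label{eq-V}
V_\beta(b')-V_\beta(b)\ge V_\delta(b')-V_\delta(b)=b'-b .
\end{equation}

Now consider any joint deviation and any stage $t$. Write $b=b(t)$ and $v=\max\{0,s_j(t)-\Gamma(b)\}$. Then
\[
\delta\Psi(b)+v=b-1+\max\{\Gamma(b),s_j(t)\}\le G,
\]
by $\delta\Psi(b)\le\delta B=G$ and (\ref{eq-cap}). So (\ref{eq-charge}) gives $b(t+1)\ge\Psi(b)+v/\delta$. Using (\ref{eq-V}) and $\beta\ge\delta$,
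\begin{align*}
\beta V_\beta(b(t+1))&\ge\beta V_\beta(\Psi(b))+v\\
&=V_\beta(b)-\ell(b)+v\\
&\ge V_\beta(b(t))+s_j(t)-1 .
\end{align*}
Multiply by $\beta^t$ and sum over $t$. Since $V_\beta$ is bounded,
\[
\sum_{t\ge0}\beta^t\big(s_j(t)-1\big)\le-V_\beta(b(0)).
\]
Thus $j$ receives no more than under All-FIRST. The bound holds along every path, so it also covers randomized deviations.
\end{proof}

\subsection*{D. Proofs of Theorems~\ref{th-lower} and~\ref{th-smooth}}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
Suppose that the profile prescribes $\theta\one$ in some stage. By an \emph{attack} we mean that station $1$ plays $1$ in that stage while stations $2,\dots,m$ play $0$. By Lemma~\ref{lem-model}(iii), an attack gives $s_1=N_m$.

(i) Consider the history reached by following the profile for $K$ stages. From there on it prescribes $\theta\one$. If $\delta<1$, let the coalition attack once and then follow the profile. Station $1$ receives at least $N_m+\delta^K/(1-\delta)$. By resilience this is at most $1/(1-\delta)$, which is the claim. If $\delta=1$, let the coalition attack every $K$ stages and follow the profile in between. The long-run share of station $1$ is at least $N_m/K$, so $K\ge N_m$.

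(ii) Let the coalition attack in stage $0$ and then follow the profile. Play converges to $\theta\one$, so some later share of station $1$ is positive. Its payoff therefore exceeds $N_m$. But $N_m\ge1/(1-\delta)$, which is its payoff without the attack.

(iii) Consider the trajectory of $f$ from $[1,\theta,\dots,\theta]$. Station $1$ can produce it by itself, and can restart it every $n$ stages. It has share $n$ in stage $0$. So its long-run share exceeds $1$ unless $s_1=0$ in all of the stages $1,\dots,n-1$.

Suppose the latter. Since $\tau_1>0$, in each of these stages some other station plays $1$, and by symmetry all of $2,\dots,n$ do. As $n\ge3$, this gives $\bs(1)=\mathbf 0$, and stage $2$ is among the stages in question. Hence each station $i\ge2$ maps the input $(\tau_i,\bs)=(1,\mathbf 0)$ to $1$. These stations then play $1$ forever, which contradicts $f^n\equiv\theta\one$.
\end{proof}

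\begin{proof}[Proof of Theorem~\ref{th-smooth}]
By (\ref{eq-h1}), $\theta\one$ is a fixed point, so following $f$ yields share $1$ in every stage. By (\ref{eq-X}), $\partial s_1/\partial\tau_1>0$ at $\theta\one$. So there is $a>0$ such that, for all small $d>0$,
\[
s_1(\theta+d,\theta,\dots,\theta)\ge1+2ad .
\]
Also $1-\sigma(h)\le C(h-\theta)^2$, because $\sigma'(\theta)=0$.

Suppose that the honest stations play a common $h$ with $|h-\theta|\le d$, and that station $1$ plays $\theta+d$. By symmetry and (\ref{eq-h1}), the honest stations next play a common $h_0$ with $|h_0-\theta|\le Ld^\alpha$. Station $1$ can predict their moves, and from now on it copies them. The configurations are then $h_0\one,h_1\one,\dots$, and (\ref{eq-h2}) gives $|h_t-\theta|\le L^2d^\alpha$. For small $d$, all these points lie where the hypotheses apply.

With a discount factor $\beta<1$, using this deviation once from $h=\theta$ gains at least $2ad-Cd^{2\alpha}/(1-\beta)$. This is positive for small $d$, since $2\alpha>1$.

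For the second claim, note that $q>1$. Splitting the sum at $t=d^{-\alpha/q}$, we bound the total loss while copying by
\[
C\Big(d^{2\alpha}+\sum_{t\ge1}\min\{d^{2\alpha},t^{-2q}\}\Big)\le C'd^{\alpha(2-1/q)} .
\]
The exponent exceeds $1$ because $q>\alpha/(2\alpha-1)$. Fix $d$ so small that this loss is at most $ad/2$. Then choose an integer $M$ such that $LM^{-q}\le d$ and $s_1(\theta+d,h,\dots,h)\ge1+ad$ whenever $|h-\theta|\le LM^{-q}$.

Let station $1$ repeat the following cycle: play $\theta+d$ once, then copy for $M$ stages. Every cycle starts with $|h-\theta|\le LM^{-q}$ and gains at least $ad/2$. The long-run share is thus at least $1+ad/(2M+2)>1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-gas}]
Near $\theta\one$, the GAS update is
\[
f_i(\bt)=\tau_i+\gamma\Big(\sum_{j\ne i}(r_j-r_i)-F_i\Big).
\]
Here, with $D=nr_{opt}-\sum_jr_j$, the term $F_i$ equals $D/(n-1)$ if $D<0$. Otherwise it equals $D/n$ for $\tau_i>\theta$ and $-D/n$ for $\tau_i\le\theta$. This map is symmetric, and it satisfies (\ref{eq-h1}) with $\alpha=1$ because the $r_j$ are smooth.

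On the diagonal, $D/n=r_{opt}(1-\sigma(h))\ge0$. So, for small $e_t=|h_t-\theta|>0$,
\[
e_{t+1}=e_t-\mu e_t^2+O(e_t^3),\qquad\mu=\gamma r_{opt}|\sigma''(\theta)|/2 .
\]
Hence $e_t$ stays positive and decreases to $0$. This gives (\ref{eq-h2}), and Theorem~\ref{th-smooth} proves the first claim. Moreover, $1/e_{t+1}-1/e_t\to\mu$, so $te_t\to1/\mu$.
\end{proof}

\subsection*{E. Proofs of Theorems~\ref{th-noise} and~\ref{th-multi}}

\begin{proof}[Proof of Theorem~\ref{th-noise}]
Part (i) was proved together with Theorem~\ref{th-gain}.

(ii) For $t-K<k\le t$, put $z_k=H(\bs(k-1))\in[0,B]$. By (\ref{eq-agree}), this is the debt that every station would have computed from exact measurements of stage $k-1$. Lemma~\ref{lem-reg} gives $|b_i(k)-z_k|\le C\epsilon$ for all $i$, and therefore
\begin{equation}\label{eq-close}
\begin{aligned}
\|\bt(k)-\phi(z_k)\one\|&\le C\sqrt\epsilon,\\
\|\bs(k)-\Gamma(z_k)\one\|&\le C\sqrt\epsilon .
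\end{aligned}
\end{equation}
The function $H$ is Lipschitz and $H(\Gamma(z_k)\one)=\Psi(z_k)$. So $|z_{k+1}-\Psi(z_k)|\le C\sqrt\epsilon$ for the $K-1$ indices $t-K<k<t$. Since $\Psi$ is Lipschitz and $\Psi^{K-1}\equiv0$, it follows that $z_t\le C\sqrt\epsilon$. Both claims now follow from (\ref{eq-close}) with $k=t$, because $0\le1-\Gamma(z_t)\le z_t$ and $0\le\phi(z_t)-\theta\le C\sqrt{z_t}$.

(iii) Let $\bs(t)$ be the true average over stage $t$, and let $\epsilon_t$ be the largest error in the stations' averages. The Azuma--Hoeffding inequality gives $\Pr(\epsilon_t>t^{-1/4})\le2n^2e^{-c\sqrt t}$. By the Borel--Cantelli lemma, $\epsilon_t\to0$ almost surely. The first claim then follows from (ii).

For a selfish station $j$, multiply (\ref{eq-step}) by the stage length $t$ and sum by parts:
\begin{align*}
\sum_{t=1}^Mt\big(s_j(t)-1-\epsilon_t\big)&\le\sum_{t=1}^Mt\big(b(t+1)-b(t)\big)\\
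&\le Mb(M+1)\le MB .
\end{align*}
These stages comprise $M(M+1)/2$ beacon intervals. Almost surely $\sum_{t\le M}t\epsilon_t=o(M^2)$, and an unfinished stage contributes $O(M)$ because $s_j\le\Lambda(\theta)$. So the upper limit of the average share per interval is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-multi}]
Formula (\ref{eq-X}) holds with $l_i$ in place of $l$ and with the given durations $T_S$. Put $\lambda_i=x_i/x_i^*=u_i/(1-u_i)$ and
\[
\pi_S=\frac{T_S\prod_{j\in S}x_j^*}{X(\bx^*)}>0 .
\]
Then $\sum_S\pi_S=1$, $A_i=\sum_{S\ni i}\pi_S$, and
\begin{equation}\label{eq-Z}
s_i=\frac{\lambda_i}{\sum_S\pi_S\prod_{j\in S}\lambda_j}.
\end{equation}
The map $\tau_i\mapsto u_i$ is a diffeomorphism of $[0,1]$, so $\bs$ is smooth on the closed cube in the new coordinates. The proof of Theorem~\ref{th-p} applies to (\ref{eq-Z}), since it used only the positivity of the coefficients.

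On the diagonal, $1/\sigma=\sum_S\pi_S\lambda^{|S|-1}$ with $\lambda=u/(1-u)$. As a function of $\log\lambda$, this has a positive second derivative and tends to infinity as $\lambda\to\infty$. Its first derivative at $\lambda=1$ is $\sum_iA_i-1=0$. So $\sigma$ has all the properties in the second sentence of Lemma~\ref{lem-model}(i), with $\theta=1/2$.

If $u_i\ge u$ for all $i\ne j$, then keeping only the sets $S\ni j$ in (\ref{eq-Z}) gives
\[
s_j\le\Lambda(u):=\max_k\Big(\sum_{S\ni k}\pi_S\lambda^{|S|-1}\Big)^{-1}.
\]
This function is continuous and decreases from $\Lambda(1/2)=N\ge n$ to $\Lambda(1)=0$. Since $\sigma>0$ on $[1/2,1)$, we have $1\le G<N$. Hence $K=\lceil N\rceil+1$ satisfies (\ref{eq-K}) with $\delta=1$. The proofs of Theorems~\ref{th-stab}--\ref{th-spe} and~\ref{th-noise} use no other property of the model.

Finally, by (\ref{eq-Z}), a station with the smallest airtime obtains the share $N$ by playing $1$ against the target. If the profile recovers in $K'$ stages, it can do so every $K'$ stages. Resilience therefore requires $K'\ge N$.
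\end{proof}

\end{document}
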